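\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\title{Symmetry, Mean Substitution, and a Two-Replicate Proof\\ of the Exact Calibration Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Khoramian's calibration theorem, which states that the cross-replicate estimator of $G+GSG$ is unbiased and gives its exact variance under second moments.

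By symmetry, the variance is the covariance of the estimator with one summand. That summand involves two replicates. The estimator is affine in each of the others, so they may be replaced by their mean, and the formula can then be read off. No classification of index overlaps, orthogonality of the full Hoeffding expansion, or summation of component variances is needed. The same calculation covers exchangeable replicates with conditionally centered errors.

Both tools are classical. The contribution is their combination into a simpler derivation, not a new variance formula.
\end{abstract}
\noindent\textbf{Keywords:} calibration; U-statistics; exact variance; exchangeability; inverse problems.

\section{Introduction}\label{sec:intro}
\subsection{The calibrated object}
Quadratic relaxation of an uncertain source leads to a weight in data space. Let $T$ be a bounded map from a real Hilbert space to $\R^m$, let $C$ be bounded, self-adjoint and coercive, and let $\Sigma\succ0$. For a residual $e\in\R^m$, put $K=TCT^*$, $y=(\Sigma+K)^{-1}e$, and $q^\star=CT^*y$. For $q=q^\star+h$,
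\begin{equation}\label{eq:square}
 \norm{Tq-e}_{\Sigma^{-1}}^2+\norm{q}_{C^{-1}}^2
 =e^T(\Sigma+K)^{-1}e+\norm{Th}_{\Sigma^{-1}}^2+\norm{h}_{C^{-1}}^2,
\end{equation}
where $\norm{x}_M^2=\ip{Mx}{x}$. Indeed, $e-Tq^\star=\Sigma y$ and $C^{-1}q^\star=T^*y$, so the two cross terms $\mp2y^TTh$ cancel. This classical completion of the square is the source elimination of \cite[Theorem~3.1]{Khoramian2026}: the unique minimizer is $q^\star$, and the minimum is governed by $K$.

For the geometry $C=I+T^*ST$ with $S\succeq0$, one has $K=G+GSG$ with $G=TT^*$. Given $n\ge2$ noisy replicates $X_1,\ldots,X_n$ of $G$, Khoramian estimates $K$ by
\begin{equation}\label{eq:KU}
 \widehat K_U=\frac1n\sum_iX_i+\frac1{n(n-1)}\sum_{i\ne j}X_iSX_j.
\end{equation}
The main theorem of that paper \cite[Theorem~8.1]{Khoramian2026} computes the mean and variance of \eqref{eq:KU}. Its inverse-weight and reconstruction error bounds rest on this computation, which is the subject of the present note.

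\subsection{Earlier proofs and the simplification}\label{sec:related}
The estimator is a U-statistic of order two, so its variance is an instance of Hoeffding's formulas \cite{Hoeffding1948,Hoeffding1961,Serfling1980}. There are two standard derivations.

\paragraph{Overlap counting.}
One expands the variance over pairs of index pairs and counts those sharing zero, one, or two indices \cite{Hoeffding1948}. This gives $\{4(n-2)\zeta_1+2\zeta_2\}/\{n(n-1)\}$, where $\zeta_r$ is the covariance of two kernel terms with $r$ common indices. A second calculation is then needed to obtain $\zeta_1=a/4$ and $\zeta_2=a/2+b$ in terms of the constants of Theorem~\ref{thm:calibration}.

\paragraph{Orthogonal decomposition.}
One writes the error as a sum of $n$ linear and $\binom n2$ bilinear terms, proves that they are mutually orthogonal, and adds their variances. This is the route of \cite[Appendix~C]{Khoramian2026}, where five configurations of indices are examined. For product kernels the cases can be merged by a familiar observation: given two different terms, some centered observation occurs in only one of them, and it can be integrated first. Song \cite[Section~5]{Song2026} uses this observation for matrix-product kernels. The merged argument is the shortest earlier proof known to us.

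\paragraph{Origin of the tools used here.}
An average of symmetrically placed terms has the same covariance with each of them, and this covariance is its variance. For U-statistics this is a form of the reverse-martingale property \cite{Berk1966,Serfling1980}. Bani\'c and Elezovi\'c \cite[Lemma~3.6]{BanicElezovic2026} use the cyclic version to avoid evaluating individual covariances. It is also standard that conditional expectations of a multilinear kernel are obtained by inserting the mean; see \cite[Theorem~6.1]{Song2026}. Theorem~4.1 of the same paper is a trace-valued analogue of the formula proved below, derived from the Hoeffding decomposition.

Our step is to apply symmetry first, using a summand that is linear in one error, and then to insert the mean into the \emph{whole estimator}. This removes $n-2$ replicates before any product is expanded. The factors $1/n$ and $2/\{n(n-1)\}$ in the answer are simply the coefficients that one replicate and one pair already carry in the estimator. Table~\ref{tab:comparison} summarizes the difference.

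\begin{table}[ht]
\centering\small
\caption{Three derivations of the variance formula.}\label{tab:comparison}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.22\textwidth}>{\raggedright\arraybackslash}p{0.35\textwidth}>{\raggedright\arraybackslash}p{0.33\textwidth}@{}}
\toprule
Route & Products examined & Source of the coefficients\\
\midrule
Overlap counting & Three overlap types, in up to four replicates; then $\zeta_1,\zeta_2$ & Count overlaps, substitute, and regroup\\
Orthogonal decomposition & All pairs among $n+\binom n2$ terms, in up to four replicates & Square the weights, count the terms, and sum\\
This note & One product, in two replicates & Read from the estimator\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Statements and scope}
Theorem~\ref{thm:calibration} is \cite[Theorem~8.1]{Khoramian2026} at full strength. It allows every $n\ge2$, noncommuting matrices, replicates with only two moments, and an independent random $S$ with no moment condition. The proof uses Fubini's theorem and no result on U-statistics. Proposition~\ref{prop:exchangeable} applies the same calculation to a class of dependent acquisitions, which \cite{Khoramian2026} does not treat.

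\section{Setting and notation}\label{sec:setting}
\subsection{Matrices and conditioning}
From now on matrices are real and $m\times m$. We write $\ip AB=\tr(A^TB)$, with associated norm $\norm{\cdot}_F$, and $\norm{\cdot}_2$ for the operator norm. Following \cite{Khoramian2026}, define
\[
 K(S)=G+GSG,\qquad
 \mathcal L_S(A)=A+GSA+ASG,\qquad
 \mathcal H_S(A,B)=\tfrac12(ASB+BSA).
\]
The map $\mathcal L_S$ is linear, and $\mathcal H_S$ is bilinear and symmetric in its arguments.

The matrix $S$ is always independent of the replicates. Thus $\E[\,\cdot\mid S]$ means integration over the replicates with $S$ held fixed, which requires no moment of $S$. We write $\Var_F(Y\mid S)=\E[\norm{Y-\E[Y\mid S]}_F^2\mid S]$.

\subsection{Affine dependence on one error}
\begin{lemma}[Mean substitution]\label{lem:substitution}
Let $W_1,\ldots,W_n$ be independent centered random matrices, and let $f(W_1,\ldots,W_n)$ be integrable. If $f$ is affine in its $k$th argument when the others are fixed, then setting $W_k=0$ preserves integrability and the expectation.
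\end{lemma}
\begin{proof}
By Fubini's theorem, integrate first in $W_k$. The mean of an affine function of $W_k$ is its value at $\E W_k=0$.
\end{proof}

\section{Finite-replicate calibration from two replicates}\label{sec:calibration}
\subsection{The IID model and its exact variance}
\begin{theorem}[Mean and exact variance; Khoramian]\label{thm:calibration}
Let $n\ge2$, and let $X_1,\ldots,X_n$ be IID symmetric random matrices with mean $G\succeq0$. Put $W_i=X_i-G$ and assume $\tau^2:=\E\norm{W_1}_F^2<\infty$. Let $S\succeq0$ be fixed, or random and independent of $(X_1,\ldots,X_n)$. Then
\[
 a(S)=\E[\norm{\mathcal L_S(W_1)}_F^2\mid S],\qquad
 b(S)=\E[\norm{\mathcal H_S(W_1,W_2)}_F^2\mid S]
\]
are almost surely finite, and
\begin{equation}\label{eq:main}
 \E[\widehat K_U\mid S]=K(S),\qquad
 \Var_F(\widehat K_U\mid S)=\frac{a(S)}n+\frac{2b(S)}{n(n-1)}.
\end{equation}
\end{theorem}
\begin{proof}
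Hold $S$ fixed, and write $L_i=\mathcal L_S(W_i)$, $H_{ij}=\mathcal H_S(W_i,W_j)$, and $Z=\widehat K_U-K(S)$. Submultiplicativity and the independence of $W_1,W_2$ give
\begin{equation}\label{eq:finite}
 a(S)\le(1+2\norm G_2\norm S_2)^2\tau^2,\qquad b(S)\le\norm S_2^2\tau^4,
\end{equation}
so all inner products below are integrable. Inserting $X_i=G+W_i$ in \eqref{eq:KU} gives
\begin{equation}\label{eq:error}
 Z=\frac1n\sum_iL_i+\frac1{n(n-1)}\sum_{i\ne j}H_{ij}.
\end{equation}
Thus $Z$ is affine in each error and vanishes when all errors do. By Lemma~\ref{lem:substitution}, $\E Z=0$.

Also, $Z$ is the average of $L_i+H_{ij}$ over the ordered pairs $i\ne j$. Permuting the errors changes neither $Z$ nor their joint law, so $\E\ip{L_i+H_{ij}}{Z}$ is the same for every pair. Hence
\begin{equation}\label{eq:chain}
\begin{aligned}
 \E\norm Z_F^2
 &=\E\ip{L_1+H_{12}}{Z}\\
 &=\E\Bigl\langle L_1+H_{12},\ \frac{L_1+L_2}n+\frac{2H_{12}}{n(n-1)}\Bigr\rangle
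 =\frac{a(S)}n+\frac{2b(S)}{n(n-1)}.
\end{aligned}
\end{equation}
The second equality sets $W_3=\cdots=W_n=0$ by Lemma~\ref{lem:substitution}, since these errors occur only in the factor $Z$. The third uses the same lemma to discard $\ip{L_1+H_{12}}{L_2}$, which is linear in $W_1$, and $\ip{L_1}{H_{12}}$, which is linear in $W_2$.
\end{proof}

\begin{remark}[Unconditional error]\label{rem:unconditional}
Integrating \eqref{eq:main} over $S$ gives, in $[0,\infty]$,
\[
 \E\norm{\widehat K_U-K(S)}_F^2=\frac{\E a(S)}n+\frac{2\,\E b(S)}{n(n-1)}.
\]
This is finite exactly when $a(S)$ and $b(S)$ are integrable. By \eqref{eq:finite}, it suffices that $\E\norm S_2^2<\infty$, and in particular that $S$ be bounded. This gives the final assertion of \cite[Theorem~8.1]{Khoramian2026}.
\end{remark}

\subsection{Conditional centering can replace independence}
Apart from permutation symmetry, independence of the replicates entered only through the bound on $b(S)$ and Lemma~\ref{lem:substitution}.

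\begin{proposition}[Exchangeable replicates]\label{prop:exchangeable}
In Theorem~\ref{thm:calibration}, replace the IID hypothesis by exchangeability of $X_1,\ldots,X_n$ together with
\[
 \E[W_n\mid W_1,\ldots,W_{n-1}]=0,\qquad
 \E\bigl[\norm{W_1}_F^2\norm{W_2}_F^2\bigr]<\infty.
\]
Then \eqref{eq:main} holds, with $b(S)$ computed under the joint law of $(W_1,W_2)$.
\end{proposition}
\begin{proof}
The product moment makes $b(S)$ finite. By exchangeability, each $W_k$ has conditional mean zero given the other errors. Lemma~\ref{lem:substitution} therefore remains true, with the first integration taken against this conditional law. The derivation of \eqref{eq:error} and \eqref{eq:chain} is unchanged.
\end{proof}

\begin{remark}[A shared noise level versus a shared offset]
The proposition covers $W_i=\lambda V_i$, where the $V_i$ are IID, symmetric, centered, square-integrable matrices and $\lambda$ is an independent scalar with $\E\lambda^4<\infty$. Exchangeability alone is not enough. If all errors equal one centered, square-integrable symmetric matrix $W$ and $S$ is fixed, then \eqref{eq:error} gives the bias $\E[WSW]$ for every $n$.
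\end{remark}

\section{Limitations}\label{sec:limitations}
\paragraph{Size of the gain.}
The theorem was already elementary, and the expansion \eqref{eq:error} and bounds \eqref{eq:finite} are shared with the proof in \cite{Khoramian2026}. What is replaced is everything after them: five orthogonality cases and a variance summation become the single calculation \eqref{eq:chain}. Relative to the merged orthogonality argument of Section~\ref{sec:related}, we claim no material saving in length. The gain there is that no statement about a family of terms growing with $n$ has to be proved or summed.

\paragraph{Structure used.}
Mean substitution needs a kernel that is affine in each replicate, and the first equality in \eqref{eq:chain} uses permutation symmetry. For general kernels, or independent replicates with different laws, orthogonal decomposition remains the appropriate tool.

\section{Conclusion}
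The variance of the cross-replicate estimator can be found by pairing its error with one summand and treating all but two replicates as noise-free. This proves the calibration theorem under its original hypotheses, and also for exchangeable, conditionally centered errors. The bounds in \cite[Corollary~8.4 and Proposition~8.5]{Khoramian2026} use that theorem only through \eqref{eq:main}, so their derivations need no change.

\end{document}
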